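# Extrapolated Quasi-Monte Carlo for Integrands with Tame Singularities at Unknown Locations

Claude

*Autonomous unpublished manuscript*

**Summary.** A singularity like $\|x-z\|^{-A}$ at an unknown point of $[0,1]^d$ slows randomized quasi-Monte Carlo to the rate $n^{-1+A/d}$. This article removes such losses, without moving any sample point, by extrapolating truncated averages with a small linear program. The integrands are integrable and tame. That class contains everything built by arithmetic, real powers, branching, and analytic functions of bounded arguments. Suppose that such an integrand is smooth except where its absolute value tends to infinity. Then for arbitrary points the error is $O(n^\epsilon)$ times the star discrepancy, and any polynomial rate that the points attain on smooth integrands is kept up to a factor $n^\epsilon$. The singular set and its exponents need not be known, and the variance may be infinite. The same rates hold for other singularities, including jumps, if a suitable auxiliary function is recorded along with the integrand. From function values alone, scrambled nets attain root mean square error $O(n^{-1/2-1/(2d)+\epsilon})$ for every integrable tame function. All implied constants depend on the integrand.

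## 1 Introduction

Monte Carlo (MC) and quasi-Monte Carlo (QMC) methods approximate an integral by an average,

$$I=\int_{[0,1]^d}f(x)\,dx,\qquad \hat I=\frac1n\sum_{i=1}^n f(x_i). \tag{1}$$

The case for QMC rests on the inequality of Koksma and Hlawka (Hlawka 1961),

$$|\hat I-I|\le V_{\mathrm{HK}}(f)\,D_n^*, \tag{2}$$

in which $V_{\mathrm{HK}}$ is Hardy-Krause variation and $D_n^*$ is the star discrepancy of the points. An unbounded $f$ has infinite variation, so (2) says nothing about it.

Owen (2006b) studied integrands that grow like $\|x-z\|^{-A}$ near an unknown point $z$, where $0<A<d$. He proved that randomized QMC has expected error $O(n^{-1+A/d+\epsilon})$, which beats MC when $A<d/2$. He then asked how generally randomized QMC is better than MC on singular functions.

The exponent $1-A/d$ tends to zero as the singularity strengthens, and the loss looks unavoidable. A ball of volume $1/n$ around $z$ contributes about $n^{-1+A/d}$ to the integral, and it receives hardly any points. We show that this contribution does not have to be sampled. For a wide class of integrands it can be predicted from the moderately large values of $f$, which QMC samples very well.

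The class is that of integrable *tame* functions, defined in Section 4. Their singular sets may have any dimension below $d$, and may have crossings and cusps. We replace $\hat I$ by an estimate $\widetilde I$ computed from the pairs $(f(x_i),\rho(x_i))$. Here $\rho$ is a *gauge*: roughly, a tame function that tends to infinity wherever $f$ fails to be smooth. Our main result is that, for each such $f$ and $\rho$ and each $\epsilon>0$,

$$|\widetilde I-I|\le n^{\epsilon}D_n^* \tag{3}$$

for all large $n$ and all point sets. The points need not be random and need not avoid the singularities. Faster rates carry over too. Scrambled nets give a root mean square error (RMSE) of $O(n^{-3/2+\epsilon})$, and higher order nets give any polynomial rate.

A gauge can be had without locating any singularity, in each of the following cases.

1. If $f$ is smooth except where $|f|\to\infty$, then $(1+f^2)^{1/2}$ is a gauge. The estimate then uses only the unordered list of function values. This covers the usual model integrands with point, boundary and diagonal singularities.
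2. If $f$ is given by a formula whose denominators, radicands and branch tests are nonzero almost everywhere, then their values supply a gauge. This covers jumps and kinks.
3. If $f$ is subanalytic and no analytic piece of it continues through a singular point, then sufficiently many derivatives of $f$ supply a gauge. This covers all quotients of analytic functions and, for $d\ge2$, all isolated subanalytic singularities.

With no gauge at all, the same estimate on scrambled nets has RMSE $O(n^{-1/2-1/(2d)+\epsilon})$ for every integrable tame $f$. So, once $\hat I$ is replaced by $\widetilde I$, randomized QMC beats the MC rate on the whole tame class, with no moment condition beyond integrability.

Section 2 discusses earlier work. Section 3 defines the estimate and splits its error into two terms. Section 4 collects notation and facts about tame functions. Section 5 proves the error rates, and Section 6 constructs gauges. Section 7 shows that stable linear rules cannot improve on the exponent $1-A/d$. Section 8 describes the limits of the results.

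## 2 Literature

QMC for unbounded integrands in several variables begins with Sobol' (1973), who used points that keep away from a singular boundary. For singularities like $\prod_j (x^j)^{-A_j}$, Owen (2006a) obtained the rate $n^{-1+\max_jA_j+\epsilon}$. Liu (2024) gives a spectral analysis of that setting, and He (2018) adds discontinuities. For a singularity like $|x^1-x^2|^{-A}$ in the square, Basu & Owen (2018) obtain $(\log n/n)^{(1-A)/2}$, and also $n^{-1+A+\epsilon}$ under stronger assumptions. Both of their methods use the location of the singularity. Ye, Zhu & Pan (2026) take medians of scrambled net estimates, and obtain $n^{-1+1/p}$ with high probability for $f\in L^p$, $1<p<2$. All these results assume only growth or moment conditions, and in all of them the exponent deteriorates as the singularity strengthens. For bounded discontinuous integrands, see He & Wang (2015) and the smoothing method of Moskowitz & Caflisch (1996).

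Better rates are available once the singularities have been found. Sector decomposition (Binoth & Heinrich 2000) resolves them symbolically. In one dimension, Plaskota & Wasilkowski (2005) locate jumps by adaptive sampling. Here all sample points are fixed in advance.

Extrapolation is an old tool for singular integrals. Kahaner (1972) uses the $\epsilon$-algorithm for endpoint singularities with unknown exponents. Lyness (1976) treats a singular point of known location, and de Doncker & Guan (2003) combine extrapolation with QMC. Two lines of work are closest to ours. De Doncker, Shimizu, Fujimoto & Yuasa (2004) add a regulator to the denominator of a Feynman integrand and extrapolate numerically in the regulator. Peng (2001) and López Ríos & Conduit (2019) correct a sample mean by fitting the tail of the distribution, in the latter case with known exponents. We know of no earlier bound like (3) for unknown singular sets and unknown exponents.

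Our proofs borrow from two other subjects. Fitting a norm-constrained filter to data, and comparing it with an ideal filter by commuting the two, is an idea of Juditsky & Nemirovski (2009). The structure of tame functions comes from the preparation theorem of Lion & Rolin (1997) and Miller (2006). Subanalytic volumes are known to have expansions in powers and logarithms (Comte, Lion & Rolin 2000). With irrational powers, such expansions suffer from small denominators (Soufflet 2003). Lemma 3 below uses a representation in which those denominators do not appear.

## 3 Use of Truncation and Extrapolation

Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. A *level function* is a function $\rho:[0,1]^d\to[1,\infty]$ that is finite almost everywhere. We allow $f$ to be undefined where $\rho=\infty$. For $t\ge0$ put

$$f_t(x)=f(x)\,\phi(\log\rho(x)-t),\qquad I_t=\int f_t(x)\,dx,\qquad \hat I_t=\frac1n\sum_{i=1}^nf_t(x_i),$$

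with $f_t=0$ where $\rho=\infty$.

Truncation alone is not enough. If $f=\|x-z\|^{-A}$ with $z$ interior, and $\rho=\max(1,f)$, then $I-I_t$ is a constant multiple of $e^{-t(d-A)/A}$ for large $t$. This bias decays slowly. It is geometric, however, so three equally spaced values of $I_t$ determine $I$. In general there are infinitely many such terms, with unknown rates, and we let the data choose a combination of the $\hat I_t$ that cancels them.

Take integers $H,N\ge1$ and let $\mathcal G=\{0,1/N,2/N,\dots,H\}$. A *filter* is a vector $w=(w_\tau)_{\tau\in\mathcal G}$ with $\sum_\tau w_\tau=1$. It is *admissible* if $\|w\|_1\le H$. Consider the linear program

$$\text{minimize}\quad\max_{\sigma\in\mathcal G}\Bigl|\sum_{\tau\in\mathcal G}w_\tau\hat I_{H+\sigma+\tau}-y\Bigr|\quad\text{over admissible }w\text{ and }y\in\mathbb R. \tag{4}$$

The estimate $\widetilde I$ is the smallest optimal $y$. It uses the levels $\mathcal T=\{H,H+1/N,\dots,3H\}$. Unless stated otherwise, we take

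$$H=\lceil\log n/\log\log n\rceil,\qquad N=1, \tag{5}$$

so that (4) has $O(\log n)$ variables. If no $\rho(x_i)$ exceeds $e^H$, then $\widetilde I=\hat I$.

The bias left by the best filter is

$$B_H=\inf_{v\text{ admissible}}\ \sup_{t\ge H}\Bigl|\sum_\tau v_\tau I_{t+\tau}-I\Bigr|.$$

**Lemma 1.** *Whatever real numbers are used for the $\hat I_t$ in (4),*

$$|\widetilde I-I|\le 2H^2\max_{t\in\mathcal T}|\hat I_t-I_t|+2HB_H. \tag{6}$$

*Proof:* Let $v$ be admissible, and put $\Delta=\max_\sigma|\sum_\tau v_\tau\hat I_{H+\sigma+\tau}-I|$. The pair $(v,I)$ is feasible, so an optimal pair $(w,\widetilde I)$ has objective value at most $\Delta$. Let

$$S=\sum_{\sigma\in\mathcal G}\sum_{\tau\in\mathcal G}v_\sigma w_\tau\hat I_{H+\sigma+\tau}.$$

Summing first over $\tau$ gives $|S-\widetilde I|\le\|v\|_1\Delta$. Summing first over $\sigma$ gives $|S-I|\le\|w\|_1\Delta$. Hence $|\widetilde I-I|\le2H\Delta$. Finally,

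$$\Delta\le H\max_{t\in\mathcal T}|\hat I_t-I_t|+\sup_{t\ge H}\Bigl|\sum_\tau v_\tau I_{t+\tau}-I\Bigr|,$$

and we take the infimum over $v$. $\square$

Under (5), the first term in (6) involves only functions truncated at $\rho=n^{o(1)}$. The main task is to show that $B_H$ is nevertheless smaller than every power of $1/n$.

## 4 Notation

Components of $x$ are written $x^1,\dots,x^d$, and $\|x\|$ is the Euclidean norm. Smooth means $C^\infty$, up to the boundary of the cube. The norm $\|g\|_{C^k}$ is the largest supremum norm among the derivatives of order at most $k$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, $f$, $\rho$ and $\phi$, but not on $n$, $H$, $N$ or $t$.

A set or function is *subanalytic* if it is definable in the structure $\mathbb R_{\mathrm{an}}$. That is, the set or graph can be described by a first order formula in arithmetic, order, and analytic functions restricted to compact boxes. It is *tame* if the powers $y\mapsto y^a$, for $y>0$ and $a\in\mathbb R$, may also be used. Tame functions are also called power-subanalytic. We use the following standard facts, which hold for both classes (Miller 1994, van den Dries & Miller 1996).

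**(T1)** The class is closed under arithmetic, composition, inversion, differentiation, and suprema over tame families of sets.

**(T2)** A tame set splits into finitely many *cells*. These are connected analytic manifolds, on which any given finite list of tame functions may be taken to be analytic. An open cell has the form $\{(x,y)\mid x\in X',\ a(x)<y<b(x)\}$, where $X'$ is an open cell and the walls may be infinite. The other cells have measure zero.

**(T3)** For tame $f$ there is a $K$ such that every line parallel to an axis splits into at most $K$ intervals or points, on each of which $f$ is monotone or undefined.

**(T4)** A tame real function of one variable $T$ is $O(T^C)$ as $T\to\infty$.

**(T5)** (Preparation.) Let $g_1,\dots,g_p$ be tame on $X\subseteq\mathbb R^m\times\mathbb R$, where $m\ge0$. Then $X$ splits into finitely many cells such that, on each open one,

$$g_i(x,y)=a_i(x)\,Y^{r_i}\,U_i\bigl(c_1(x)Y^{q_1},\dots,c_s(x)Y^{q_s}\bigr),\qquad Y=|y-\theta(x)|>0. \tag{7}$$

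Here $\theta$, $a_i$ and $c_k$ are tame. The argument of $U_i$ has bounded range, and $U_i$ is analytic and positive near the closure of that range. For subanalytic data, all these functions are subanalytic and the exponents are rational.

For (T5) see Miller (2006), or Proposition 4.4.2 of Cluckers, Pila & Wilkie (2020). The latter is stated for bounded functions. The general case follows by preparing $1/g_i$ on the set where $|g_i|>1$.

A *gauge* for a tame function $f$ is a tame level function $\rho$, continuous as a map into $[1,\infty]$, such that $f$ and $\rho$ are smooth on the relatively open set $\{\rho<\infty\}$. We write $\rho_0=(1+f^2)^{1/2}$, with $\rho_0=\infty$ where $f$ is undefined. This is always a tame level function, but it need not be a gauge.

## 5 Integrable Tame Singularities

### 5.1 Polyhedral coordinates

Let $P\subseteq\mathbb R^m$ be an open convex polyhedron, possibly unbounded. A *unit* on $P$ is a function $U(e^{\ell_1(\xi)},\dots,e^{\ell_s(\xi)})$, where the $\ell_i$ are affine and bounded above on $P$, and $U$ is analytic and positive near the closure of the range of its argument. Units are bounded away from $0$ and $\infty$. A function is *normal* on $P$ if it is identically zero, or is $\pm e^{\ell}$ times a unit with $\ell$ affine.

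Products of normal functions are normal, and so are real powers of positive ones. Normality is kept when $P$ is replaced by a smaller polyhedron, or by one in more variables that projects into $P$.

We also need compositions. Suppose that $g_1,\dots,g_s$ are normal and bounded, and that $U$ is analytic and positive near the closure of their joint range. Then $U(g_1,\dots,g_s)$ is a unit. Indeed, the factor $e^\ell$ of each $g_k$ is bounded, so it can be included among the arguments of the new unit.

The next lemma is a rectilinearization in logarithmic coordinates.

**Lemma 2.** *Let $g_1,\dots,g_p$ be tame on $X\subseteq\mathbb R^m$. For some $R\ge1$, the set $X\cap\{x^1>R\}$ is, apart from a null set, a finite disjoint union of sets $\Phi(P)$. Each $P$ is an open polyhedron, each $\Phi$ is a $C^1$ diffeomorphism with first component $e^{\xi^1}$, and $|\det D\Phi|$ and all $g_i\circ\Phi$ are normal on $P$. For subanalytic data, all the affine functions involved, including those that define $P$, have rational linear parts.*

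*Proof:* Let $m=1$. For large $R$, either $X\cap(R,\infty)$ is empty, or (7) holds on $(R,\infty)$ with a constant $\theta$. Take $R>2|\theta|$ and $\Phi(\xi)=e^\xi$. Then $Y=e^\xi(1-\theta e^{-\xi})$ is normal, and hence so is each $g_i$.

To pass from $m$ to $m+1$, apply (T5) and consider one open cell. By (T2) we may assume that $\theta$ is $C^1$. Replacing $y$ by $Y$ has Jacobian $\pm1$, and turns the cell into

$$\{x\in X',\ a(x)<Y<b(x)\},\qquad 0\le a<b\le\infty.$$

Apply the induction hypothesis on $X'$ to $a$, to the coefficients in (7), and, if $b$ is finite, to $b$ and $b-a$. Fix one of the resulting polyhedra $P$, and regard these functions as functions of $\xi\in P$. By (7), it suffices to cut the strip $a<Y<b$ into finitely many parts, each parametrized over a polyhedron by some $Y=Y(\xi,\eta)$ with $Y$ and $\partial Y/\partial\eta$ normal and positive.

Two kinds of strip can be handled at once.

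(i) If each wall is $0$, $\infty$, or the exponential of an affine function, put $Y=e^\eta$.

(ii) If the walls $0<a'<b'$ are such that $a'$ and $b'-a'$ are normal and $b'/a'$ is bounded, put

$$Y=a'\Bigl(1+e^\eta\,\frac{b'-a'}{a'}\Bigr),\qquad\eta<0.$$

The bracket is a unit, and $\partial Y/\partial\eta=e^\eta(b'-a')$ is normal.

Now take the general strip. Being normal, $a$ is either identically zero or everywhere positive. In the first case put $\ell_-=-\infty$. In the second, choose an affine $\ell_-$ with $c\le ae^{-\ell_-}\le1/2$. Then $e^{\ell_-}-a=e^{\ell_-}(1-ae^{-\ell_-})$ is normal. Likewise put $\ell_+=\infty$ if $b=\infty$. Otherwise choose an affine $\ell_+$ with $c\le e^{\ell_+}/b\le1/2$, so that $b-e^{\ell_+}$ is normal.

Over the part of $P$ where $\ell_-<\ell_+$, cut the strip at $e^{\ell_-}$ and $e^{\ell_+}$. This gives one strip of kind (i) and at most two of kind (ii). Over the interior of the rest of $P$, the ratio $b/a$ is bounded, so the whole strip is of kind (ii).

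Finally, take the largest $R$ that arose, and intersect every polyhedron with $\{\xi^1>\log R\}$. All linear parts are formed from the exponents in (7) by sums and products, which proves the last claim. $\square$

### 5.2 The distribution of the level

Define a finite signed measure on the line by $\mu(S)=\int f(x)1_{\log\rho(x)\in S}\,dx$. Then

$$I-I_t=\int(1-\phi)(y-t)\,\mu(dy). \tag{8}$$

Let $\mathcal E_\lambda$ be the exponential distribution with rate $\lambda$, and let $\|\beta\|$ denote the total variation of a measure $\beta$.

**Lemma 3.** *Let $f$ be tame and integrable, and let $\rho$ be a tame level function. There are $t_0<\infty$, $p\ge1$, and a set $\Lambda\subset(0,\infty)$ with $\#(\Lambda\cap(0,M])\le CM^p$ for $M\ge1$, such that*

$$\mu=\sum_{k=0}^d\ \sum_{\lambda\in\Lambda^k}\beta_\lambda*\mathcal E_{\lambda_1}*\dots*\mathcal E_{\lambda_k}. \tag{9}$$

*The $\beta_\lambda$ are signed measures on $[0,t_0]$ with $\sum_\lambda\|\beta_\lambda\|<\infty$. If $f$ and $\rho$ are subanalytic, then one can take $\Lambda\subseteq\{1/q,2/q,\dots\}$ for some integer $q\ge1$.*

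*Proof:* Measures of the form (9) are closed under finite sums. They include every finite signed measure with bounded support in $[0,\infty)$. We may therefore work piece by piece, and ignore pieces on which $\rho$ is bounded.

*Step 1: make $\rho$ a coordinate.* By (T2), the cube splits, apart from a null set, into finitely many open sets on each of which $\rho$ is constant or some $\partial\rho/\partial x^j$ never vanishes. In the second case, split again into cells with $x^j$ as the last variable. On each open cell the map $x\mapsto(\rho(x),(x^i)_{i\ne j})$ is injective, because $\rho$ is strictly monotone along each fibre. Change variables by this map, and apply Lemma 2 to the transformed density. We are left with the image under $\xi\mapsto\xi^1$ of an integrable density

$$\pm e^{\ell(\xi)}\,U\bigl(e^{\ell_1(\xi)},\dots,e^{\ell_s(\xi)}\bigr) \tag{10}$$

on an open polyhedron $P\subseteq\{\xi\in\mathbb R^d\mid\xi^1>0\}$.

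*Step 2: triangulate.* The unit in (10) is bounded below, so $e^\ell$ is integrable on $P$. It follows that $P$ contains no line. The closed cone over $P\times\{1\}$ is therefore pointed. Triangulate it using its extreme rays, and slice at height one. Apart from a null set, this divides $P$ into finitely many pieces with coordinates

$$\xi=\sigma+\sum_{j=1}^k\eta_j\omega_j,\qquad\sigma\in K,\quad\eta_j>0. \tag{11}$$

Here $K$ is a compact polytope of dimension $d-k$, the $\omega_j$ are extreme recession directions of $P$, and the Jacobian is constant.

Let $c_j$, $-a_j$ and $-b_{ij}$ be the derivatives of $\xi^1$, $\ell$ and $\ell_i$ along $\omega_j$. Then $c_j\ge0$ because $\xi^1$ is bounded below, $b_{ij}\ge0$ because $\ell_i$ is bounded above, and $a_j>0$ by integrability.

*Step 3: expand the unit.* Let $\Omega$ be the closure of the range of the argument of $U$. By compactness there is a $\delta>0$ such that, about every point of $\Omega$, the Taylor series of $U$ represents it on the cube of radius $\delta$ and has coefficients bounded by $C\delta^{-|\nu|}$.

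Split the range of each $\eta_j$ at a large constant. Absorb the bounded ranges into $K$, and translate the unbounded ones to start at zero. The new pieces again have the form (11). On such a piece, call $i$ *active* if $b_{ij}>0$ for one of the remaining $j$. If the constant is large enough, then $e^{\ell_i(\sigma)}\le\delta/2$ for all active $i$ and all $\sigma\in K$. The inactive $\ell_i$ do not depend on $\eta$.

Fix $\sigma$ and let every $\eta_j\to\infty$. The argument of $U$ tends to a point of $\Omega$ whose active components are zero. Expanding about that point in the active variables writes (10) as

$$\sum_\nu u_\nu(\sigma)\prod_{j}\exp\Bigl(-\bigl(a_j+\textstyle\sum_i\nu_ib_{ij}\bigr)\eta_j\Bigr),\qquad|u_\nu(\sigma)|\le C2^{-|\nu|}.$$

Each term is the product of a signed measure in $\sigma$, of total variation at most $C2^{-|\nu|}$, with exponential distributions in the $\eta_j$. Since $\xi^1=\sigma^1+\sum_jc_j\eta_j$, its image is a convolution as in (9). The rates are

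$$\frac{a_j+\sum_i\nu_ib_{ij}}{c_j},\qquad\text{for those }j\text{ with }c_j>0.$$

Only $O(M^s)$ distinct rates are at most $M$. In the subanalytic case the $\omega_j$ can be taken rational, so the rates have a common denominator. $\square$

### 5.3 Filters

**Lemma 4.** *Under the conditions of Lemma 3, let $u$ be a filter supported in $[0,H/d]$, with*

$$\sum_\tau u_\tau e^{-\lambda\tau}=0\qquad\text{for all }\lambda\in\Lambda\cap(0,M]. \tag{12}$$

*Then its $d$-fold convolution $v$ is a filter with $\|v\|_1\le\|u\|_1^d$, and*

$$\Bigl|\sum_\tau v_\tau I_{t+\tau}-I\Bigr|\le C\|u\|_1^d\,e^{-M(t-t_0)/2},\qquad t\ge t_0,$$

*where $C$ does not depend on $u$ or $M$.*

*Proof:* Only the last bound needs proof. Let $\check u$ be the measure with mass $u_\tau$ at $-\tau$. By (8), and because $1-\phi$ vanishes on $(-\infty,0]$, the left side is at most the total variation of $\check u^{*d}*\mu$ on $(t,\infty)$.

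Let $\lambda\in\Lambda$ be at most $M$. The density of $\check u*\mathcal E_\lambda$ at $y>0$ is $\lambda e^{-\lambda y}\sum_\tau u_\tau e^{-\lambda\tau}=0$. So this measure is supported in $(-\infty,0]$, as is $\check u$ itself. Both have total variation at most $\|u\|_1$.

In each term of (9), pair every exponential of rate at most $M$ with its own copy of $\check u$. There are enough copies, because $k\le d$. The term then becomes a measure on $(-\infty,t_0]$, of total variation at most $\|u\|_1^d\|\beta_\lambda\|$, convolved with the law of a sum $S$ of at most $d$ independent exponentials with rates above $M$. Since $E(e^{MS/2})\le2^d$,

$$\Pr(S>t-t_0)\le2^de^{-M(t-t_0)/2}.$$

Summing over the terms of (9) completes the proof. $\square$

**Theorem 1.** *Let $f$ be tame and integrable, and let $\rho$ be a tame level function. There are $c>0$ and $H_0$ such that, for $H\ge H_0$, $N\ge1$, and any values of the $\hat I_t$,*

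$$|\widetilde I-I|\le2H^2\max_{t\in\mathcal T}|\hat I_t-I_t|+\exp(-H^{1+c}). \tag{13}$$

*If $f$ and $\rho$ are subanalytic and $N\ge e^H$, then the last term may be replaced by $\exp(-e^{cH})$.*

*Proof:* By Lemma 1 it suffices to bound $B_H$. Take $M=c'H^{1/p}$, with $c'$ small enough that $\Lambda\cap(0,M]$ has at most $H/d$ elements for large $H$. Define $u$ on the integers by

$$\sum_\tau u_\tau\zeta^\tau=\prod_{\lambda\in\Lambda,\ \lambda\le M}\frac{\zeta-e^{-\lambda}}{1-e^{-\lambda}}.$$

This filter satisfies (12). Also $\|u\|_1\le\prod_{\lambda\in\Lambda}\coth(\lambda/2)$, which is finite by the counting bound on $\Lambda$. So the filter $v$ of Lemma 4 is admissible for large $H$, and

$$B_H\le C\exp(-c''H^{1+1/p}). \tag{14}$$

This gives (13) with any $c<1/p$.

In the subanalytic case, put $\zeta_\tau=e^{-\tau/q}$ for those $\tau\in\mathcal G$ with $\tau\le\lfloor H/d\rfloor$. Let $\delta=e^{-\lfloor H/d\rfloor/q}$ and $J=\lfloor1/(2\sqrt\delta)\rfloor$. Because $N\ge e^H$, every point of $[0,1]$ is within $\delta$ of some $\zeta_\tau$. For a polynomial $Q$ of degree at most $J$, Markov's inequality on $[0,1]$ gives $\|Q'\|_\infty\le2J^2\|Q\|_\infty$. Since $2J^2\delta\le1/2$,

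$$|Q(0)|\le\|Q\|_\infty\le2\max_\tau|Q(\zeta_\tau)|.$$

By the Hahn-Banach theorem there is a $u$ with $\|u\|_1\le2$ and $\sum_\tau u_\tau Q(\zeta_\tau)=Q(0)$ for all such $Q$. Taking $Q$ to be a monomial shows that $u$ is a filter satisfying (12) with $M=J/q$. This $M$ grows exponentially in $H$, and Lemma 4 gives the claim. $\square$

### 5.4 Error rates

Under (5), we have $e^{CH}=O(n^\epsilon)$ for all $C$ and $\epsilon>0$, while the last term in (13) is smaller than every power of $1/n$.

**Theorem 2.** *Let $f$ be tame and integrable, let $\rho$ be a gauge for $f$, and let $\epsilon>0$.*

*(a) For all sufficiently large $n$ and all $x_1,\dots,x_n\in[0,1]^d$,*

$$|\widetilde I-I|\le n^\epsilon D_n^*.$$

*(b) Suppose that $f$ and $\rho$ are subanalytic. Replace (5) by $H=\lceil\kappa\log\log n\rceil$ and $N=\lceil e^H\rceil$, where $\kappa$ is large enough in terms of $f$ and $\rho$. Then there is a $C$ such that, for all sufficiently large $n$ and all point sets,*

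$$|\widetilde I-I|\le(\log n)^CD_n^*.$$

*(c) Take deterministic or random point sets, for an unbounded set of sizes $n$, whose plain averages have RMSE $O(n^{-\alpha})$ for each smooth integrand. Then, under (5),*

$$E\bigl(|\widetilde I-I|^2\bigr)^{1/2}=O(n^{-\alpha+\epsilon}).$$

*Proof:* The set $\{\rho\le T\}$ is compact and lies inside $\{\rho<\infty\}$. The maximum over it of the absolute value of any fixed derivative of $f$ or $\rho$ is therefore finite. That maximum is a tame function of $T$, so it is $O(T^C)$ by (T4). Now $f_t$ vanishes where $\rho\ge e^{t+1}$, and $\rho\ge1$. Hence $f_t$ is smooth on the whole cube, and the chain rule gives

$$\|f_t\|_{C^k}\le C_ke^{C_kt}\qquad\text{for every }k. \tag{15}$$

For smooth $g$ we have $V_{\mathrm{HK}}(g)\le2^d\|g\|_{C^d}$. By (2) and (15), the first term in (13) is at most $Ce^{CH}D_n^*$. Since $D_n^*\ge1/(2n)$, the second term is at most $D_n^*$ for large $n$. This proves (a). Part (b) follows in the same way from the second form of Theorem 1, once $\kappa\ge2/c$.

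For (c), the RMSE of each plain average is a continuous seminorm on the Fréchet space $C^\infty([0,1]^d)$. By the uniform boundedness principle, there are $k$ and $C$ such that this RMSE is at most $Cn^{-\alpha}\|g\|_{C^k}$ for all $n$ and $g$. Apply this to the $2H+1$ functions $f_t$, and bound the maximum in (13) by a sum. $\square$

In part (c), independent points give $\alpha=1/2$, and scrambled nets give any $\alpha<3/2$ (Owen 1997, 2008). Higher order digital nets, with or without scrambling, give arbitrarily large $\alpha$ (Dick 2008, 2011).

The next theorem needs no gauge.

**Theorem 3.** *Let $f$ be any integrable tame function, take $\rho=\rho_0$, and let $\epsilon>0$. With independent uniform points, $\widetilde I$ has RMSE $O(n^{-1/2+\epsilon})$. With nested uniform scrambling of nets having a fixed base and a fixed quality parameter,*

$$E\bigl(|\widetilde I-I|^2\bigr)^{1/2}=O(n^{-1/2-1/(2d)+\epsilon}).$$

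*Proof:* Here $f_t=\chi_t(f)$, where

$$\chi_t(y)=y\,\phi\bigl(\tfrac12\log(1+y^2)-t\bigr). \tag{16}$$

The function $\chi_t$ is Lipschitz uniformly in $t$, and vanishes for $|y|\ge e^{t+1}$. In particular $|f_t|\le e^{t+1}$. Together with (13), this proves the first claim.

The total variation of $\chi_t$ is $O(e^t)$. By (T3), so is that of $f_t$ along any line parallel to an axis. Let $b$ be the base. For some $h=b^{-m}\le Cn^{-1/d}$, the scrambled net integrates exactly every function that is constant on the $b$-adic cubes of side $h$. Let $\Pi_j$ average over $b$-adic intervals of length $h$ in coordinate $j$, and put $\Pi=\Pi_1\cdots\Pi_d$. Each $\Pi_j$ is a contraction in $L^1$, so

$$\|f_t-\Pi f_t\|_1\le\sum_{j=1}^d\|f_t-\Pi_jf_t\|_1\le Ce^th.$$

Hence $\|f_t-\Pi f_t\|_2^2\le Ce^{2t}h$. A scrambled net average is unbiased, and its variance is at most a constant times the MC variance (Owen 1998). Applying this to $f_t-\Pi f_t$ gives

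$$E\bigl(|\hat I_t-I_t|^2\bigr)\le Ce^{2t}n^{-1-1/d}.$$

Now use (13). $\square$

## 6 Finding a Gauge

### 6.1 From function values

Suppose that a tame $f$ is smooth off a closed null set, where it is undefined, and that $|f|\to\infty$ at every point of that set. Then $\rho_0$ is a gauge. An example is

$$f=g_0+\sum_{\ell=1}^Lg_\ell\prod_j|h_{\ell j}|^{-A_{\ell j}},$$

with finite products and $A_{\ell j}>0$, where all the functions are analytic on the cube, no $h_{\ell j}$ is identically zero, and $g_\ell>0$ for $\ell\ge1$. No condition on the zero sets of the $h_{\ell j}$ is needed. This form includes $\prod_j(x^j)^{-A_j}$, $|x^1-x^2|^{-A}$, and the inverse powers of graph polynomials found in Feynman integrals.

Another example is

$$f(x)=g_0(x)+\sum_{\ell=1}^Lg_\ell(x)\|x-z_\ell\|^{-A_\ell},\qquad0<A_\ell<d,\quad g_\ell(z_\ell)\ne0, \tag{17}$$

with distinct $z_\ell\in[0,1]^d$ and analytic $g_\ell$. For (17), analyticity can be dropped at the price of a tuning constant.

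**Proposition 1.** *Let $f$ have the form (17) with $g_0,\dots,g_L$ merely smooth. Take $\rho=\rho_0$, $N=1$ and $H=\lceil\gamma\log n\rceil$. For each $\epsilon>0$, conclusions (a) and (c) of Theorem 2 hold when $\gamma>0$ is small enough, in terms of $f$, $\epsilon$ and, for (c), the point sets.*

*Proof:* Let $\delta(x)=\min_\ell\|x-z_\ell\|$. Where $f_t\ne0$ we have $\delta\ge ce^{-Ct}$, so (15) holds.

Fix $k\ge1$. Form a tame function $f^0$ by replacing each $g_\ell$ with a polynomial that differs from it by $O(\delta^k)$. Then $|f-f^0|\le C\delta^{k-d}$ and $|f|+|f^0|\le C\delta^{-d}$. With $\chi_t$ as in (16), $I-I_t$ is the integral of $f-\chi_t(f)$. This integrand and its counterpart for $f^0$ both vanish unless $\delta\le Ce^{-t/d}$. By the Lipschitz property of $\chi_t$, their integrals differ by $O(e^{-kt/d})$.

Using for $f$ the filter that gives (14) for $f^0$, we get $B_H=O(He^{-kH/d})$. Since $k$ is arbitrary, $B_H$ is smaller than every power of $1/n$. The proof of Theorem 2 now applies, with $e^{CH}=O(n^{C\gamma})$. $\square$

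### 6.2 From a formula

A *formula* for $f$ is a list $h_1,\dots,h_J=f$ in which each entry is one of the following:

- a constant or a coordinate;
- a sum or product of earlier entries;
- $|h_j|^a$ with $a\in\mathbb R$, or $\operatorname{sign}(h_j)$, for an earlier entry $h_j$;
- a function of earlier entries that is analytic near a compact box containing their joint range.

Quotients, maxima and indicator functions can all be written this way. Call $h_j$ *critical* if it is the argument of a power or a sign. The evaluation stops, and $f$ is left undefined, if a critical entry is zero.

**Proposition 2.** *Suppose that the evaluation stops only on a null set. Then $f$ is tame, and*

$$\rho=1+\sum_{j\text{ critical}}h_j^{-2},$$

*taken to be $\infty$ on that null set, is a gauge. If the exponents are rational, then $f$ and $\rho$ are subanalytic.*

*Proof:* Tameness and subanalyticity follow from (T1). By induction along the list, each entry is defined and smooth on a relatively open set. If the evaluation stops at $x$, then the critical entry that stopped it is continuous near $x$ and vanishes at $x$. Hence $\rho\to\infty$ there. $\square$

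This gauge is made of numbers that are computed anyway. No equation $h_j=0$ is ever solved.

### 6.3 From derivatives

Function values do not give a gauge for $(x^1-z^1)/\|x-z\|^{A+1}$ when $d\ge2$, because this function vanishes along some paths into $z$. Its gradient does blow up along every path. We show that something similar happens very generally.

Let $Z\subset[0,1]^d$ be a closed subanalytic null set, and let $f$ be a subanalytic function that is analytic on $[0,1]^d\setminus Z$. Call $z\in Z$ *hidden* if some function analytic near $z$ agrees with $f$ on an open set having $z$ in its closure. The jump of a step function is hidden.

If $d\ge2$ and $Z$ is finite, then unique continuation shows that a hidden point is a removable singularity, which can be deleted from $Z$. If $f$ is a quotient of functions analytic on the cube, take $Z$ to be the analytic set on which the quotient has no analytic extension. Then no point is hidden, again by unique continuation.

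Put

$$\rho_r=\Bigl(1+\sum_{|\nu|\le r}(\partial^\nu f)^2\Bigr)^{1/2}\ \text{ off }Z,\qquad\rho_r=\infty\ \text{ on }Z.$$

**Theorem 4.** *For $f$ and $Z$ as above, suppose that no point of $Z$ is hidden. Then $\rho_r$ is a subanalytic gauge for all sufficiently large $r$.*

The statement is a relative of the theorem of Tamm (1981), that finitely many derivatives detect where a subanalytic function is analytic. The proof uses two classical results.

- A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension (Bierstone & Milman 1988, Theorem 0.1).
- Let $\Phi$ be an analytic map germ from $\mathbb R^d$ to $\mathbb R^d$ whose Jacobian is not identically zero. If $g$ is a formal power series and $g\circ\Phi$ converges, then $g$ converges (Gabrielov 1973, Eakin & Harris 1977).

*Proof:* We need only find one $r$ such that $\rho_r\to\infty$ at every point of $Z$.

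Write the closure of the graph of $f/(1+f^2)^{1/2}$ as the image of an analytic map $(\Phi,\vartheta):\mathcal M\to\mathbb R^d\times[-1,1]$, where $\mathcal M$ is compact and $d$-dimensional. Discard the components on which $\Phi$ never has rank $d$. They cover only a null set of $x$, so the remaining compact image is unchanged. On $\{|\vartheta|<1\}$, the function $F=\vartheta/(1-\vartheta^2)^{1/2}$ is analytic. It equals $f\circ\Phi$ off $\Phi^{-1}(Z)$.

Let $S=\Phi^{-1}(Z)\cap\{|\vartheta|<1\}$. Let $E_r$ be the set of $p\in S$ for which there is a polynomial $Q$ of degree at most $r$ such that $F$ and $Q\circ\Phi$ have the same derivatives at $p$ through order $r$. These sets decrease with $r$.

*No point lies in every $E_r$.* Suppose that $p$ does. The suitable polynomials $Q$ form nonempty finite dimensional affine spaces, and truncation at $\Phi(p)$ maps each space into the previous ones. The images in any one space decrease, so they stabilize. Hence there is a formal series $g$ with $g\circ\Phi=F$ at $p$. This series converges by the result quoted above. The map $\Phi$ is a local diffeomorphism at points arbitrarily near $p$, so $g=f$ on an open set with $\Phi(p)$ in its closure. That makes $\Phi(p)$ hidden, a contradiction.

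*Some $E_r$ is empty.* Work in finitely many relatively compact coordinate boxes covering $\mathcal M$. We show, by induction on dimension, that each subanalytic $S'\subseteq S$ misses some $E_r$. By (T2) we may take $S'$ to be a cell.

Membership in $E_r$ is the solvability of a linear system whose entries are analytic and subanalytic in $p$. The ranks of its matrix and of its augmented matrix are constant on $S'$ outside a subanalytic set $S_r$ of lower dimension. Choose $p\in S'$ outside all the $S_r$, and then $r$ with $p\notin E_r$. It follows that $S'\cap E_r\subseteq S_r$, and the induction hypothesis applies to $S_r$.

Now fix $r$ with $E_r$ empty. Suppose that $x_k\to z\in Z$ with $\rho_r(x_k)$ bounded. Choose $p_k$ with $\Phi(p_k)=x_k$, and let $Q_k$ be the Taylor polynomial of $f$ of degree $r$ at $x_k$. Along a subsequence, $p_k\to p\in S$ and $Q_k\to Q$. The functions $F$ and $Q_k\circ\Phi$ agree through order $r$ at $p_k$. In the limit $p\in E_r$, which is impossible. $\square$

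For randomized points, the derivatives can be replaced by differences.

**Corollary 1.** *Let $f$ be integrable and satisfy the conditions of Theorem 4, with $r$ large enough. Let the points be as in Theorem 2(c), with each $x_i\sim U[0,1]^d$. Compute $\rho_r$ from one-sided differences of step $\eta=\exp(-(\log n)^2)$, directed into the cube. The resulting estimate uses at most $(r+1)^dn$ function values, at points chosen in advance, and has RMSE $O(n^{-\alpha+\epsilon})$.*

*Proof:* By (T4) there is a $c\in(0,1)$ such that $f$ and its derivatives through order $r+1$ are $O(\eta^{-1/4})$ at distance at least $\eta^c/2$ from $Z$. If every $x_i$ is at distance at least $\eta^c$ from $Z$, then differencing changes each $\rho_r(x_i)$ by $O(\eta^{3/4})$, and hence each $\hat I_t$ by $O(\eta^{1/2})$.

Lemma 3, applied to the integrand $1$ and the level function $1+1/\operatorname{dist}(x,Z)$, shows that this event fails with probability $O(n\eta^{c'})$ for some $c'>0$. Both versions of $\hat I_t$ are always bounded by $e^{3H+1}$. So the RMSE between them is smaller than every power of $1/n$. The result follows from (13), as in Theorem 2(c). $\square$

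## 7 Linear Rules

The nonlinearity of $\widetilde I$ is essential, even for the single function $k_z(x)=\|x-z\|^{-A}$. Consider rules $Q_n(g)=\sum_iw_ig(x_i)$ with at most $n$ distinct nodes in the cube and nonzero weights. Nodes and weights may be random, but they do not depend on $g$. For $z\in\mathbb R^d$ put

$$e_n(z)=E\Bigl|Q_n(k_z)-\int_{[0,1]^d}k_z(x)\,dx\Bigr|,$$

where the error counts as infinite when $z$ is a node.

**Theorem 5.** *Let $0<A<d$. Suppose that $\sum_i|w_i|$ is bounded by a constant, and that $E|Q_n(g)-\int g|\to0$ for each continuous $g$. Then, for all $z\in(0,1)^d$ outside a set of first category, there is no $\epsilon>0$ with $e_n(z)=O(n^{-1+A/d-\epsilon})$.*

*Proof:* Each $e_n$ is lower semicontinuous, by Fatou's lemma. If the claim fails, then for some integer $j$ the relatively closed set

$$\{z\in(0,1)^d\mid e_n(z)\le jn^{-1+A/d-1/j}\text{ for all }n\ge j\}$$

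contains an open ball $B$. Fix a closed cube $K\subset B$.

Take a smooth $b$ supported in $(-1/2,1/2)^d$, with integral $1$. Inverting the Riesz potential (Stein 1970, Chapter V) gives $b=\int k_z\psi_0(z)\,dz$, where $\psi_0$ is a constant multiple of $(-\Delta)^{(d-A)/2}b$. This $\psi_0$ is the convolution of $b$ with a distribution that is homogeneous of degree $A-2d$ and smooth away from the origin. Hence $|\psi_0(z)|\le C(1+\|z\|)^{A-2d}$.

Cut $K$ into $\lceil(2n)^{1/d}\rceil^d$ equal cubes, of side $h\asymp n^{-1/d}$. At least half of them have no node in their interior. Summing over the centres $y$ of those cubes, put

$$g(x)=\sum_yb\Bigl(\frac{x-y}h\Bigr),\qquad\psi(z)=h^{A-d}\sum_y\psi_0\Bigl(\frac{z-y}h\Bigr).$$

Then $g=\int k_z\psi(z)\,dz$, while $Q_n(g)=0$ and $\int g\ge\operatorname{Vol}(K)/2$. The bound on $\psi_0$ gives $|\psi|\le Ch^{A-d}$ everywhere, and $|\psi(z)|\le C(1+\|z\|)^{A-2d}$ outside $B$. Therefore

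$$\frac{\operatorname{Vol}(K)}2\le Ch^{A-d}\int_Be_n(z)\,dz+C\int_{\mathbb R^d}(1+\|z\|)^{A-2d}e_n(z)\,dz.$$

The first term is $O(n^{-1/j})$. For the second, write $k_z=\min(k_z,M)+(k_z-M)_+$. The contribution of the first part tends to zero by dominated convergence. That of the second is at most $C\int_{\mathbb R^d}(\|y\|^{-A}-M)_+\,dy$, which is small for large $M$, uniformly in $n$. So the right side tends to zero, a contradiction. $\square$

For the same integrand $k_z$, at every $z$, Theorem 2 gives error $O(n^{-1+\epsilon})$ from the function values at any low discrepancy sequence.

## 8 Discussion

Much of the theory of QMC for singular integrands concerns how the points approach the singularity. For a tame integrand with a gauge, that no longer affects the rate. Points with $\rho$ above $n^{o(1)}$ are discarded, and their share of the integral is recovered from the others.

The bounds hold for each fixed integrand, and they cannot be uniform over a class defined only by growth conditions. A bump of radius $\eta=cn^{-1/d}$ and height $\eta^{-A}$ obeys the conditions of Owen (2006b), with constants independent of $n$. It has integral of order $n^{-1+A/d}$, and it can be placed so as to miss any given $n$ points. Tameness rules out such new features at ever smaller scales.

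Some side information is also needed for jumps. Values and derivatives of $1_{x^1<z}$ at $n$ fixed points leave $z$ undetermined on some interval of length at least $1/(n+1)$. This is why Theorem 4 excludes hidden points, and why Proposition 2 looks inside the formula.

Our constants are not explicit and may be very large, as may the order $r$ in Theorem 4. The choice (5) was made to serve all integrands asymptotically, and we have not tested it at practical sample sizes. The estimate is generally biased, and Corollary 1 presumes very accurate arithmetic. Logarithmic singularities and the inverse normal distribution function are not tame, so the theorems do not cover them.

A natural next step is an error estimate computed from the data. The optimal value of (4) is a candidate, but we have not shown that it bounds the error.
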